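# The Minimax Rate of Poisson Equation Estimation for Uniformly Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a budget of $n$ transitions, the discounted estimator of the Poisson equation solution studied by Che and Dong has mean squared error $O(n^{-1/2})$. We determine how far this can be improved when the kernel is available only through independent samples. Consider bounded costs and uniformly ergodic chains with a known ergodicity bound $C\kappa^t$, where $\kappa\in[1/2,1)$, and let $\tau=(1-\kappa)^{-1}$. For $n\ge16\tau$, the minimax mean squared error at one state, in the worst case over state spaces, is

$$\frac{\tau^3}{n}\left(\frac{\log(n/\tau)}{\log\log(n/\tau)}\right)^2$$

up to constants depending only on $C$. The lower bound covers every adaptive algorithm, so the canonical Monte Carlo rate is unattainable on this class. The upper bound uses a branching simulation with complex discount factors of modulus two. Two examples show that the $\log\log$ gain is lost if the simulation can only restart, or if the chain is only assumed to be Wasserstein ergodic.

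## 1 Introduction

Let $P$ be a Markov transition kernel with stationary distribution $\pi$, and let $f$ be a cost function. We study the task of estimating, at a given state $x_0$, the relative value function

$$\bar h(x)=\sum_{t=0}^\infty\big(P^tf(x)-\pi f\big). \tag{1}$$

This is the solution of the Poisson equation $(P-I)h=-f+\pi f$ with $\pi h=0$.

Che and Dong [n.d.] analyze this task through the discounted chain $P_{\gamma,\nu}=\gamma P+(1-\gamma)\nu$, which restarts from $\nu$ after a geometric number of steps. They balance bias against variance under Wasserstein ergodicity. The result is a mean squared error (MSE) bound of order $n^{-1/2}$, which they note falls short of the canonical rate $n^{-1}$.

Most of the gap is easy to close. The terms of (1) decay geometrically, so one can truncate at a horizon $T$ of order $\log n$. There are then about $n/T$ trajectories, each with variance $O(T)$, and the MSE is $O(n^{-1}\log^2n)$. The question is whether these logarithms are a defect of truncation or a property of the problem.

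We answer this for bounded costs and uniformly ergodic chains, allowing the algorithm to sample transitions from any states it chooses. In the worst case, the effective horizon can be shortened from $\log n$ to $\log n/\log\log n$ and no further. Our main result, Theorem 1, gives matching bounds jointly in the budget and the ergodicity constant. It assumes no reversibility, transition density, regeneration state or implementable coupling.

### 1.1 Related literature

The closest quantitative results come from average-reward policy evaluation. Arda and Eryilmaz [2026] analyze truncated rollouts centered by their own tail average. They give upper and lower bounds, cubic in the mixing time, that agree up to logarithmic factors. Wang et al. [2023] give a cubic lower bound for estimating action values in the span seminorm. Thus the factor $\tau^3/n$ is known, and the estimator of Section 2.2 is standard. Our contribution is the exact order of the remaining factor, which needs both a new hard instance and a better estimator than truncation.

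For discounted targets, Fox and Glynn [1989] compare truncation with other estimators, and Metelli et al. [2023] prove lower bounds for algorithms that reset the chain. Tang et al. [2021] expand value functions in the discount factor. When a suitable coupling can be simulated, unbiased estimators with the canonical rate exist for stationary means [Glynn and Rhee, 2014] and for Poisson equation solutions [Douc et al., 2022]. Uniform ergodicity ensures that a good coupling exists. Our lower bound shows that its existence alone does not yield that rate.

Several of our tools are borrowed. The update in Lemma 3 is an energy argument of the kind used for weak regularity and boosting [Frieze and Kannan, 1999, Trevisan et al., 2009]. We also use randomized series as in Glynn and Rhee [2014], multilevel sample allocation [Giles, 2008], and inversion of generating functions at roots of unity [Abate and Whitt, 1992]. The hidden countdown in Proposition 1 is similar in spirit to the hidden-state lower bound of Hu and Wager [2021].

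### 1.2 Notations

State spaces are Polish and functions are measurable. We write $\mu g=\int g\,d\mu$ and $\|\mu-\nu\|_{\rm tv}=\sup_A|\mu(A)-\nu(A)|$. Logarithms are natural unless a base is shown. Set

$$\tau=\frac1{1-\kappa},\qquad L(N)=\frac{\log N}{\log\log N}\quad(N\ge16).$$

The function $L$ is increasing on this range.

## 2 Preliminaries

### 2.1 Ergodicity and the simulation model

Our ergodicity condition is that of Che and Dong for the discrete metric.

**Assumption 1** (Uniform ergodicity). *The cost satisfies $|f|\le1$, and for given $C\ge1$ and $\kappa\in[1/2,1)$,*

$$\sup_{x,y}\|\delta_xP^t-\delta_yP^t\|_{\rm tv}\le C\kappa^t\quad\text{for all }t\ge0.$$

An estimator knows the state space $\mathcal X$ as well as $f$, $x_0$, $C$ and $\kappa$. A *call* at $x\in\mathcal X$ returns a fresh sample from $P(x,\cdot)$. The estimator makes at most $n$ calls and may choose their locations adaptively and at random. All other computation is free. Define

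$$\mathrm{MSE}^*_n=\sup_{\mathcal X,f,x_0}\ \inf_{\hat h}\ \sup_P\ \mathbb E\big[(\hat h-\bar h(x_0))^2\big], \tag{2}$$

where the suprema are subject to Assumption 1.

A *restart estimator* first draws a list of $n$ states from a law that does not depend on $P$. Each call is then made at $x_0$, at a listed state, or at the state returned by the preceding call. This includes every estimator computed from discounted chains with known restart laws, whatever the discount factors and weights. Let $\mathrm{MSE}^{\rm re}_n$ denote (2) with the infimum restricted to restart estimators.

### 2.2 A truncated estimator

For a trajectory started at $x_0$, let

$$S_T=\sum_{t=0}^{T-1}f(X_t)-\sum_{t=T}^{2T-1}f(X_t).$$

**Lemma 1.** *Under Assumption 1, $|\mathbb ES_T-\bar h(x_0)|\le4C\tau\kappa^T$ and $\mathrm{var}(S_T)\le4C\tau T$.*

## 3 Poisson equation estimation at the optimal rate

**Theorem 1.** *There are an absolute constant $c_0>0$ and a constant $K_C$, depending only on $C$, such that for all $\kappa\in[1/2,1)$ and $n\ge16\tau$,*

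$$c_0\,\frac{\tau^3}{n}L(n/\tau)^2\ \le\ \mathrm{MSE}^*_n\ \le\ K_C\,\frac{\tau^3}{n}L(n/\tau)^2.$$

*The lower bound holds already for finite chains with $C=1$, even if $\pi f$ is given to the estimator.*

Three comments are in order. First, the hard state spaces grow with $n$, so the theorem does not rule out the rate $n^{-1}$ for a fixed finite chain. Second, the estimator only stores states, evaluates $f$ on them and samples their successors. It needs neither $\pi f$ nor any structure on $\mathcal X$. Third, its constants are very large. It identifies the limit of what is possible and is not proposed for practical budgets.

### 3.1 The lower bound

The hard chains carry a hidden color. Let $\Theta$ be a finite set of colors. Let $\mathsf T$ be a kernel from $\Theta$ to $\{-1,1\}\times\Theta$, any two rows of which are within total variation distance $1/2$.

In the *tree experiment*, an observer starts with a root node of hidden color $\theta$. At any time it may create an unrelated node with a uniformly random hidden color. A call at a node of color $y$ draws $(o,y')\sim\mathsf T(y,\cdot)$, reveals the sign $o$, and creates a child of hidden color $y'$. The observer is *non-branching* if it calls at a child only immediately after that child is created.

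Let $m_t(\theta)$ be the mean of the $t$th sign along one line of descent from the root. For two root colors $\theta_0,\theta_1$, put

$$\Delta=\Big|\sum_{t\ge1}\big(m_t(\theta_1)-m_t(\theta_0)\big)\Big|.$$

**Lemma 2.** *Let $N=\lceil20n/\tau\rceil$. Suppose that for every observer making at most $N$ calls, the laws of the transcript under $\theta_0$ and $\theta_1$ are within total variation distance $1/2$. Then*

$$\mathrm{MSE}^*_n\ge\tau^2\Delta^2/128,$$

*and this is witnessed by finite chains with $C=1$ and a common value of $\pi f$. If the hypothesis holds for all non-branching observers, the same bound holds for $\mathrm{MSE}_n^{\rm re}$.*

A signal carried by rare states can be amplified by an observer who finds those states and branches from them. The next example prevents this by shifting every descendant of the root by the same small amount.

**Example 3.1** (Noisy shift register). *For $N\ge64$, let $\epsilon=1/(8\sqrt N)$ and let $M$ be the largest integer with $(8M)^M\le\sqrt N$. Put $b_k=(8M)^{M+1-k}$ and*

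$$\Theta=\{y\in\mathbb Z^M:\ |y_k|\le2b_k,\ 1\le k\le M\}.$$

*From color $y$, emit a sign with mean $\epsilon y_1$. Independently, set*

$$y'_k=y_{k+1}+\xi_k,\qquad1\le k\le M,$$

*where $y_{M+1}=0$ and the $\xi_k$ are independent and uniform on $\{-b_k,\dots,b_k\}$. The root colors are $\theta_0=(0,\dots,0)$ and $\theta_1=(1,\dots,1)$.*

Each coordinate has noise of order $M$ times larger than the value it receives, so the whole register mixes in a bounded number of steps. This requires a range of scales $(8M)^M$, which is why $M$ has order $\log N/\log\log N$.

### 3.2 The upper bound

Set $\lambda=2^{-12}$ and

$$r=\lceil\tau\log(C/\lambda)\rceil,\qquad Q=P^r,\qquad F=\frac1r\sum_{t=0}^{r-1}P^tf.$$

Any two rows of $Q$ are within total variation distance $\lambda$. From now on, one unit of *cost* means $r$ calls. Define

$$a_j=Q^{j+1}F(x_0)-Q^jF(x_0),\qquad U(z)=\sum_{j\ge0}a_jz^j.$$

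For $\gamma\in(0,1)$, the quantity $F(x_0)+\gamma U(\gamma)$ is the stationary mean of $F$ under the discounted chain $Q_{\gamma,\delta_{x_0}}$. Since $|a_j|\le2\lambda^j$, the series also converges for $|z|=2$. Estimating it there term by term multiplies the noise in term $j$ by $2^j$, and the resulting bound loses a power of the budget. The next result avoids that loss.

**Theorem 2.** *There are absolute constants $K$ and $N_0$ with the following property. Under Assumption 1, for every complex $z$ with $|z|=2$ and every $N\ge N_0$, there is an estimator of cost at most $N$, not depending on $P$, such that*

$$\mathbb E|\hat U(z)-U(z)|^2\le N^{-1}e^{KL(N)}.$$

Fourier inversion then recovers $a_j$ with error $2^{-j}N^{-1/2}e^{O(L(N))}$. Hence all terms beyond a horizon of order $L(N)$ can be estimated together at no further loss. Ordinary trajectories handle the earlier terms.

We now state the two lemmas behind Theorem 2. Fix $|z|=2$. On bounded complex functions define

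$$Dg=Qg-Qg(x_0),\qquad R=(I-zD)^{-1},\qquad\Lambda g=Qg(x_0)-g(x_0).$$

In the supremum norm, $\|D\|\le2\lambda$ and $\|R\|\le2$. Since $D^jF-Q^jF$ is constant, we have $U(z)=\Lambda RF$ and $|U(z)|\le4$.

Call $g$ *$(s,c)$-simulable* if we have a randomized routine that, at every input, returns an unbiased estimate $\hat g$ with $\mathbb E|\hat g|^2\le s^2$ at expected cost at most $c$. This implies $\|g\|_\infty\le s$. The function $F$ is $(1,1)$-simulable. Separate runs of routines always use independent randomness, which gives three rules.

1. If $g_1$ and $g_2$ are $(s_1,c_1)$- and $(s_2,c_2)$-simulable, their sum is $(s_1+s_2,c_1+c_2)$-simulable and their product is $(s_1s_2,c_1+c_2)$-simulable.
2. The average of $k$ runs at $x$ has second moment at most $|g(x)|^2+s^2/k$ and expected cost at most $kc$.
3. *Thinning* returns $\hat g/p$ with probability $p$, and otherwise returns zero without running the routine. It changes $(s,c)$ to $(s/\sqrt p,\,pc)$.

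Given $x$, draw a fair sign $\xi$. Draw $Y\sim Q(x,\cdot)$ if $\xi=1$ and $Y\sim Q(x_0,\cdot)$ if $\xi=-1$. Write $\mathbf E_x$ for expectation in this experiment, and let $\ell_x^*(Y)=\mathbf E_x[\xi\mid Y]$. Then

$$Dg(x)=2\,\mathbf E_x[\xi g(Y)],\qquad \mathbf E_x|\ell_x^*|^2\le\mathbf E_x|\ell_x^*|=\|\delta_xQ-\delta_{x_0}Q\|_{\rm tv}\le\lambda. \tag{3}$$

The algorithm maintains a substitute $\ell(x,y)$ for the unknown function $\ell^*_x(y)$. Put

$$e_\ell(x)=\mathbf E_x|\ell_x^*(Y)-\ell(x,Y)|^2.$$

Call $\ell$ *$c$-admissible* if $e_\ell\le\lambda$ everywhere and $\ell$ has an unbiased routine with variance at most $\lambda$ and expected cost at most $c$ at every input. By (3), $\ell=0$ is admissible.

**Lemma 3.** *Let $c\ge1$, let $g$ be $(1,c)$-simulable, and let $\ell$ be $c$-admissible. There are a $(1/2,3c)$-simulable $\phi$ and a $(1,5c)$-simulable $u$ such that*

$$Rg=4\phi+8zRu.$$

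*Moreover, $\ell'(x,y)=\ell(x,y)+u(x)\overline{\phi(y)}$ is $(9c/\lambda)$-admissible and satisfies $e_{\ell'}\le e_\ell-|u|^2$.*

**Lemma 4.** *Let $m\ge1$ be an integer, $\eta=2^{-m}$ and $\mu=\delta_{x_0}Q^m$. Suppose $u$ is $(1,c)$-simulable with $c\ge1$, and $\mu|u|^2\le3\eta^8$. Then*

$$Ru=H+Rg',$$

*where $H$ is $(16\eta^{-2},16\eta^{-5}c)$-simulable and $g'$ is $(32\eta,18\eta^{-2}c)$-simulable.*

In both lemmas, the new routines are built from the old ones by explicit rules that do not depend on $P$. Their cost bounds use only the cost bounds in the hypotheses.

Together the lemmas give an alternative. If the residual $u$ is large on average, we improve $\ell$, and this can happen only a limited number of times. If it is small on average, we shrink the remaining problem by a factor $O(\eta)$ while multiplying the cost by $O(\eta^{-2})$. This is the canonical Monte Carlo tradeoff, with a loss per round that does not depend on $\eta$. When $1/\eta$ is a small power of $\log N$, only $O(L(N))$ rounds are needed.

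## 4 The role of branching and of uniform ergodicity

Two elementary complements mark the scope of Theorem 1. The first shows that no discounting scheme with a known restart law attains its rate.

**Proposition 1.** *For $\kappa\in[1/2,1)$ and $n\ge16\tau$, $\mathrm{MSE}^{\rm re}_n$ has order $\tau^3n^{-1}\log^2(n/\tau)$, with constants depending only on $C$.*

The second shows that the upper bound does not extend to general metrics. Let $W$ be the Wasserstein-1 distance for a metric $d$, and let $\mathrm V_P(x)$ be the supremum of the variances of 1-Lipschitz functions under $P(x,\cdot)$. Define $\mathrm{MSE}^W_n$ as in (2), over Polish metric spaces, 1-Lipschitz costs, and kernels with a stationary law $\pi$ such that

$$W(\delta_xP,\delta_yP)\le\kappa\,d(x,y),\qquad \mathrm V_P\le\sigma^2,\qquad W(\delta_{x_0},\pi)\le\rho.$$

**Proposition 2.** *For fixed $\kappa\in(0,1)$, $\sigma>0$ and $\rho>\sigma/\sqrt{1-\kappa^2}$,*

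$$\lim_{n\to\infty}\frac{n}{\log^2n}\,\mathrm{MSE}^W_n=\frac{\sigma^2}{(1-\kappa)^2\log^2(1/\kappa)}.$$

## 5 Conclusion

For bounded costs and fixed uniform ergodicity constants, the best MSE guarantee that is independent of the state space has order $n^{-1}(\log n/\log\log n)^2$. Reaching it requires returning to states that the simulation has already visited. With restarts alone, or on the Wasserstein class of Section 4, the optimal order is $n^{-1}\log^2n$. We have not determined the leading constant in Theorem 1.

## References

J. Abate and W. Whitt. Numerical inversion of probability generating functions. *Operations Research Letters*, 12(4):245–251, 1992.

E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

E. Che and J. Dong. Discounting in Markov chain estimation. Manuscript, n.d.

R. Douc, P. E. Jacob, A. Lee, and D. Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, 2022.

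B. L. Fox and P. W. Glynn. Simulating discounted costs. *Management Science*, 35(11):1297–1315, 1989.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. *Journal of Applied Probability*, 51A:377–389, 2014.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343, 2021.

A. M. Metelli, M. Mutti, and M. Restelli. A tale of sampling and estimation in discounted reinforcement learning. In *AISTATS*, 2023.

Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansion of discount factors. arXiv:2106.06170, 2021.

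L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.

S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477, 2023.

## A Proofs of the technical results

### A.1 Proof of Lemma 1

Assumption 1 gives $|P^tf(x_0)-\pi f|\le2C\kappa^t$. Replacing $f$ by $f-\pi f$ leaves $S_T$ unchanged. The bias is therefore at most $2\sum_{t\ge T}2C\kappa^t=4C\tau\kappa^T$.

The range of $P^kf$ lies in an interval of length $2C\kappa^k$. By Cauchy–Schwarz,

$$|\mathrm{cov}(f(X_t),f(X_{t+k}))|=|\mathrm{cov}(f(X_t),P^kf(X_t))|\le C\kappa^k.$$

Summing over pairs of indices gives $\mathrm{var}(S_T)\le2T\cdot2C\tau$. □

### A.2 Proof of Lemma 2

*The chains.* For a large integer $S$, let

$$\mathcal X=\{x_0\}\cup\big(\{-1,1\}\times\{1,\dots,S|\Theta|\}\big),\qquad f(x_0)=0,\qquad f(o,l)=o.$$

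Color the labels $l$ uniformly at random, subject to each color being used $S$ times. The state $(o,l)$ has the color of $l$, and $x_0$ has color $\theta\in\{\theta_0,\theta_1\}$. From a state of color $y$, the kernel $P_0$ draws $(o,y')\sim\mathsf T(y,\cdot)$ and moves to $(o,l)$, where $l$ is uniform among the labels of color $y'$. Set

$$P=(1-p)I+pP_0,\qquad p=2/\tau\le1.$$

Any two rows of $P$ are within distance $1-p/2=\kappa$, so Assumption 1 holds with $C=1$.

Under $P_0$, the sign and color form an ergodic Markov chain governed by $\mathsf T$. Thus $\pi f$ depends on neither $\theta$ nor the coloring, and $\bar h(x_0)$ depends only on $\theta$. Passing from $P_0$ to $P$ preserves $\pi$ and multiplies $\bar h$ by $1/p$. The two possible targets therefore differ by $\Delta/p$.

*Reduction to the tree.* Simulate each call to $P$ by calling $P_0$ with probability $p$ and returning the input otherwise. By Markov's inequality, more than $N\ge10pn$ calls to $P_0$ occur with probability at most $1/10$.

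Say that a label is *used* once it has appeared as an input or an output. For a restart estimator, also count its listed labels as used from the start. At most $3n$ labels are ever used.

Condition on the history and on the colors of the used labels. Every consistent coloring gives this history the same likelihood, so the coloring is conditionally uniform among the consistent ones. This has two consequences. An unused label chosen as an input has a color within total variation distance $O(n/S)$ of uniform. Also, given the pair $(o,y')$ drawn by $P_0$, the returned label is unused with probability at least $1-3n/S$, and it is then uniform among unused labels.

An observer can therefore imitate the estimator. It creates an unrelated node for each listed label and each new input label, and gives each child a uniformly chosen unused label. Under either root color, the imitation can be coupled with the real run except with probability $1/10+O(n^2/S)$, uniformly over estimators. For a restart estimator, this observer is non-branching.

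*Testing.* For large $S$, the two laws of $\hat h$, each averaged over colorings, are within distance $1/2+2/10+O(n^2/S)\le3/4$. Any test between them has error probabilities summing to at least $1/4$. Apply this to the test that selects the target nearer to $\hat h$. For some root color and coloring, $|\hat h-\bar h(x_0)|\ge\Delta/(2p)$ with probability at least $1/8$. The MSE is then at least $\Delta^2/(32p^2)=\tau^2\Delta^2/128$. □

### A.3 Proof of Lemma 3

Define

$$Av(x)=\mathbf E_x[\ell(x,Y)v(Y)],\qquad Bv(x)=\mathbf E_x[(\xi-\ell(x,Y))v(Y)].$$

Then $D=2(A+B)$. Admissibility and (3) give $\mathbf E_x|\ell(x,Y)|^2\le4\lambda$. Including the randomness of the routine, $\mathbf E_x|\hat\ell(x,Y)|^2\le5\lambda$.

If $v$ is $(s,c')$-simulable, the routine $\hat\ell(x,Y)\hat v(Y)$ shows that $Av$ is $(\sqrt{5\lambda}\,s,\ c'+2c)$-simulable. Since $4\sqrt{5\lambda}\le1/4$, the function $(2zA)^kg$ is $(4^{-k},(2k+1)c)$-simulable. Thin its routine with probability $4^{-k}$ and sum over $k\ge0$. Almost surely only finitely many terms are run. Because

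$$\sum_{k\ge0}2^{-k}=2,\qquad\sum_{k\ge0}(2k+1)4^{-k}=\frac{20}9<3,$$

the function $\phi=\frac14\sum_{k\ge0}(2zA)^kg$ is $(1/2,3c)$-simulable.

Let $u=B\phi$. The routine $(\xi-\hat\ell(x,Y))\hat\phi(Y)$ has second moment at most $(1+\sqrt{5\lambda})^2/4\le1$. Its expected cost is at most $1+c+3c\le5c$. From $(I-2zA)(4\phi)=g$ we obtain $(I-zD)(4\phi)=g-8zu$. Applying $R$ gives the stated identity.

For the update, fix $x$ and put $v=\ell_x^*-\ell(x,\cdot)$. Then $u(x)=\mathbf E_x[v(Y)\phi(Y)]$, so

$$e_{\ell'}(x)=\mathbf E_x\big|v-u(x)\overline\phi\,\big|^2=e_\ell(x)-2|u(x)|^2+|u(x)|^2\,\mathbf E_x|\phi|^2\le e_\ell(x)-|u(x)|^2.$$

The routine $\hat\ell(x,y)+\hat u(x)\overline{\hat\phi(y)}$ is unbiased for $\ell'$. It has variance at most $\lambda+1/4\le1$ and expected cost at most $9c$. Averaging $1/\lambda$ runs proves admissibility. □

### A.4 Proof of Lemma 4

It suffices to treat real $u$ and obtain half of each stated parameter. The real and imaginary parts are then combined by rule 1.

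*Splitting $u$.* Let $k=\eta^{-2}$. For real $t$, define

$$\Phi(t)=\eta\,\mathrm{Im}\,(1+i\eta t)^k.$$

Then $\Phi(0)=0$ and $\Phi'(0)=1$. Taylor's formula gives $t=\Phi(t)+t^2\Psi(t)$, where

$$\Psi(t)=\eta^3k(k-1)\int_0^1(1-a)\,\mathrm{Im}\,(1+i\eta at)^{k-2}\,da.$$

For independent real estimates $\hat u_1,\dots,\hat u_k$ of $u(x)$, the product $\prod_j(1+i\eta\hat u_j)$ is unbiased for $(1+i\eta u(x))^k$. Its second moment is at most $(1+\eta^2)^k<4$. Hence $\Phi(u)$ is $(2\eta,\eta^{-2}c)$-simulable. The same construction, with $k-2$ factors and $a$ uniform on $[0,1]$, shows that $\Psi(u)$ is $(2/\eta,\eta^{-2}c)$-simulable.

Put $w=u^2\Psi(u)$. Estimate each of the two factors $u$ by a separate average of $\eta^{-4}$ runs, and multiply by an estimate of $\Psi(u)$. The expected cost is at most $3\eta^{-4}c$. Since $|u|\le1$,

$$\mathbb E\,\hat w(x)^2\le4\eta^{-2}\big(u(x)^2+\eta^4\big)^2\le8\eta^{-2}\big(u(x)^2+\eta^8\big). \tag{4}$$

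In particular, $w$ is $(4/\eta,3\eta^{-4}c)$-simulable.

*Mixing $w$.* For every $x$,

$$Q^m(u^2)(x)\le\mu(u^2)+\lambda^m\le4\eta^8.$$

Run $Q$ for $m$ steps from $x$ and evaluate $\hat w$ at the endpoint. By (4), the second moment is at most $40\eta^6$. So $Q^mw$ is $(7\eta^3,4\eta^{-4}c)$-simulable.

Since $D^mw=Q^mw-Q^mw(x_0)$ and $|z|^m=1/\eta$, the function $(zD)^mw$ is $(14\eta^2,8\eta^{-4}c)$-simulable. After thinning with probability $\eta^2$, it is $(14\eta,8\eta^{-2}c)$-simulable.

*Collecting terms.* Set

$$g'=\Phi(u)+(zD)^mw,\qquad H=\sum_{j=0}^{m-1}(zD)^jw.$$

Since $u=\Phi(u)+w$, we have $Ru=H+Rg'$. The function $g'$ is $(16\eta,9\eta^{-2}c)$-simulable. The $j$th term of $H$ is $(8\cdot2^j/\eta,\ 8\eta^{-4}c)$-simulable, by running $j$ steps from both $x$ and $x_0$. As $m\le1/\eta$, their sum is $(8\eta^{-2},8\eta^{-5}c)$-simulable. □

### A.5 Proof of Theorem 2

Fix integers $m,M\ge1$, to be chosen later. Put $\eta=2^{-m}$, $J=\eta^{-8}$ and $\mu=\delta_{x_0}Q^m$.

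*The procedure.* Start with $g=F$, $\ell=0$ and $c=1$. In each round, construct $\phi$ and $u$ by Lemma 3. Estimate $\mu|u|^2$ by averaging $100(M+J)J^2$ independent copies of

$$\mathrm{Re}\big(\hat u_1(X)\overline{\hat u_2(X)}\big),\qquad X\sim\mu.$$

Then take one of two actions.

- **Update.** If the average exceeds $2/J$, replace $\ell$ by $\ell'$ and $c$ by $9c/\lambda$. Keep $g$.
- **Advance.** Otherwise apply Lemma 4 to $u$, with $5c$ in place of $c$. This gives
$$Rg=(4\phi+8zH)+512\eta\,Rg^{\rm new},\qquad g^{\rm new}=\frac{8zg'}{512\eta}.$$
Record the routine for $4\phi+8zH$. Replace $g$ by $g^{\rm new}$ and $c$ by $90\eta^{-2}c$. Keep $\ell$.

Stop after $M$ advances. If $J$ updates occur first, return zero. There are at most $M+J$ rounds.

*Accuracy of the rounds.* Call a round accurate if its average is within $1/J$ of $\mu|u|^2$. An accurate advance has $\mu|u|^2\le3\eta^8$, as Lemma 4 requires. So, as long as all earlier rounds are accurate, $g$ is $(1,c)$-simulable and $\ell$ is $c$-admissible. Each test variable then has conditional mean $\mu|u|^2$ and second moment at most one. By Chebyshev's inequality and a union bound, all rounds are accurate with probability at least $0.99$.

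On this event every update has $\mu|u|^2>1/J$. Lemma 3 also gives, for every $x$,

$$\sum_{\text{updates}}|u(x)|^2\le e_0(x)\le\lambda.$$

Integrating against $\mu$ shows that there are at most $\lambda J<J$ updates. The procedure therefore completes $M$ advances. Writing $H_0,\dots,H_{M-1}$ for the recorded functions and $g_M$ for the final $g$, we obtain

$$U(z)=\sum_{j=0}^{M-1}(512\eta)^j\Lambda H_j+(512\eta)^M\Lambda Rg_M,\qquad|\Lambda Rg_M|\le4. \tag{5}$$

*Error and cost.* Let $\mathcal E$ denote a factor $e^{O(M+J)}$, with an absolute implied constant that may change between occurrences. It absorbs fixed powers of $M$, $J$ and $1/\eta$.

While exactly $j$ advances have been made,

$$c\le(9/\lambda)^J(90\eta^{-2})^j\le\mathcal E\eta^{-2j}.$$

Hence, when all rounds are accurate, $H_j$ and $\Lambda H_j$ are $(\mathcal E,\mathcal E\eta^{-2j})$-simulable. Estimate $\Lambda H_j$ by averaging $\eta^{-2(M-j)}$ fresh runs. Substitute these averages into (5) and omit its last term. Conditionally on any sequence of accurate rounds, the root mean squared error is at most

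$$\sum_{j<M}(512\eta)^j\,\mathcal E\,\eta^{M-j}+4(512\eta)^M\le\mathcal E\eta^M.$$

The total expected cost, including the tests, is at most $\mathcal E\eta^{-2M}$. This cost bound does not require the rounds to be accurate.

Apply Markov's inequality to the cost and to the squared error. It yields an absolute constant $K_1$ with the following property. If we abort and return zero whenever the cost would exceed $e^{K_1(M+J)}\eta^{-2M}$, the error is at most $e^{K_1(M+J)}\eta^M$ with probability at least $0.9$.

Repeat the whole procedure independently $k=2\lceil2\log N\rceil+1$ times. Take medians of the real and imaginary parts, and project onto the disc of radius $4$. By Hoeffding's inequality, the probability that at least half the repetitions fail is at most $e^{-0.32k}\le1/N$. Therefore

$$\mathbb E|\hat U(z)-U(z)|^2\le2e^{2K_1(M+J)}\eta^{2M}+64/N. \tag{6}$$

*Parameters.* Take $m=\lfloor\frac1{10}\log_2\log N\rfloor$, and let $M$ be the largest integer with

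$$k\,e^{K_1(M+J)}\eta^{-2M}\le N.$$

The total cost is then at most $N$. For large $N$ we have $m,M\ge1$, and

$$J\le(\log N)^{4/5}=O(L(N)),\qquad M\le\frac{\log N}{m\log4}=O(L(N)).$$

Maximality of $M$ gives

$$\eta^{2M}<N^{-1}k\,\eta^{-2}e^{K_1(M+1+J)}=N^{-1}e^{O(L(N))}.$$

Substituting into (6) completes the proof. □

### A.6 Proof of Theorem 1

*Lower bound.* Use Example 3.1 with $N=\lceil20n/\tau\rceil$. The transition stays in $\Theta$, because $|y_{k+1}|\le b_k$. Every sign has mean of absolute value at most $2\epsilon b_1\le1/4$. Any two rows of $\mathsf T$ are therefore within distance

$$\frac14+\sum_{k=1}^{M-1}\frac{4b_{k+1}}{2b_k+1}\le\frac14+\frac{2M}{8M}=\frac12.$$

Give the observer extra information: the noise vector $(\xi_k)$ of every call and the colors of all unrelated nodes. Each such draw has the same conditional law under both hypotheses. Given this information, either hypothesis determines every color. The two values of the first coordinate differ by one at descendants of the root at depths $0,\dots,M-1$. They agree at all other nodes.

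For signs with means $a$ and $b$, the Kullback–Leibler divergence is at most the chi-square divergence $(a-b)^2/(1-b^2)$. Every call thus contributes at most $2\epsilon^2$, wherever it is made. By the chain rule, the divergence between transcripts is at most $2N\epsilon^2=1/32$. Pinsker's inequality bounds their total variation distance by $1/8$.

The same comparison of first coordinates gives $\Delta=M\epsilon$. By Lemma 2,

$$\mathrm{MSE}_n^*\ge\frac{\tau^2M^2}{2^{13}N}.$$

Finally, $n/\tau\le N\le21n/\tau$, and the definition of $M$ gives $M\ge cL(N)$ for an absolute $c>0$. This proves the lower bound.

*Upper bound.* Since $|\bar h(x_0)|\le2C\tau$, the zero estimator suffices when $n/\tau$ is below any given constant depending on $C$. We may therefore assume that $N=\lfloor n/(2r)\rfloor$ is large.

Let $q=\lceil\log_2N\rceil$, let $\omega$ be a primitive $q$th root of unity, and put $z_l=2\omega^l$. Apply Theorem 2 at each $z_l$, $0\le l<q$, with budget $\lfloor N/q\rfloor$. This uses at most $n/2$ calls in total. Define

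$$\hat a_j=\mathrm{Re}\,\frac1q\sum_{l=0}^{q-1}z_l^{-j}\hat U(z_l)\quad(j<q),\qquad\hat a_j=0\quad(j\ge q).$$

For $j<q$,

$$\Big|\frac1q\sum_lz_l^{-j}U(z_l)-a_j\Big|=\Big|\sum_{k\ge1}2^{kq}a_{j+kq}\Big|\le4\lambda^j(2\lambda)^q\le\frac{2^{-j}}N.$$

For $j\ge q$, we have $|a_j|\le2\lambda^j\le2^{-j}/N$. By Theorem 2 and Minkowski's inequality, there is a positive integer $T=O(L(N))$, depending only on $N$, such that

$$\big(\mathbb E|\hat a_j-a_j|^2\big)^{1/2}\le2^{T-j}N^{-1/2}\quad\text{for all }j\ge0. \tag{7}$$

Since $Q^kF(x_0)-\pi f=-\sum_{j\ge k}a_j$,

$$\bar h(x_0)=r\sum_{k\ge0}\big(Q^kF(x_0)-\pi f\big)=-r\sum_{j\ge0}(j+1)a_j.$$

Similarly,

$$\mathbb ES_{rT}=r\sum_{k=0}^{T-1}\big(Q^kF(x_0)-Q^{k+T}F(x_0)\big)=-r\sum_{j\ge0}w_ja_j,$$

where $w_j=\#\{0\le k<T:\ k\le j<k+T\}$. We have $0\le w_j\le j+1$, and $w_j=j+1$ for $j<T$.

Let $\bar S$ be the average of $\lfloor N/(2T)\rfloor$ independent copies of $S_{rT}$. This uses at most $n/2$ further calls. Set

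$$\hat h=\bar S-r\sum_{j\ge T}(j+1-w_j)\hat a_j.$$

Lemma 1 gives $\mathrm{var}(\bar S)\le16C\tau rT^2/N$. Together with (7),

$$\big(\mathbb E(\hat h-\bar h(x_0))^2\big)^{1/2}\le\frac{4T\sqrt{C\tau r}}{\sqrt N}+\frac r{\sqrt N}\sum_{j\ge T}(j+1)2^{T-j}=\frac{4T\sqrt{C\tau r}+2r(T+2)}{\sqrt N}.$$

Up to constants depending on $C$, $r$ has order $\tau$ and $N$ has order $n/\tau$. Also $L(N)\le L(n/\tau)$. Squaring proves the upper bound. □

### A.7 Proof of Proposition 1

For the upper bound, take $T=\lceil\tau\log(n/\tau)\rceil\le n/2$ and average $\lfloor n/(2T)\rfloor$ copies of $S_T$. By Lemma 1, the MSE is at most $16C\tau T^2/n+16C^2\tau^4/n^2$.

For the lower bound, let $N=\lceil20n/\tau\rceil$, $\epsilon=1/(8\sqrt N)$ and $M=\lfloor\log_2\sqrt N\rfloor$. Use the colors $\{0,1,\dots,M,\star\}$ with the following transitions, where fair signs are independent of everything else.

- Color $0$ emits a fair sign and moves to $0$.
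- Color $1$ emits a forced $+1$ with probability $1/2$, and a fair sign otherwise. It moves to $0$.
- Color $k\ge2$ emits a fair sign and moves to $k-1$ or $0$ with equal probability.
- Color $\star$ emits a fair sign. It moves to each $k\in\{1,\dots,M\}$ with probability $\epsilon2^k$, and otherwise to $0$.

Since $\sum_k\epsilon2^k\le1/4$, every row dominates half of row $0$. Any two rows are thus within distance $1/2$. Take $\theta_0=0$ and $\theta_1=\star$.

Along a path from $\star$, each of the signs $o_2,\dots,o_{M+1}$ is forced with probability $\epsilon$, and these events are disjoint. Hence $\Delta=M\epsilon$. The first $t$ signs have density

$$1+\epsilon\sum_{s=2}^{\min(t,M+1)}o_s$$

with respect to fair signs. As $M\epsilon\le1/2$, each sign has conditional mean at most $2\epsilon$ in absolute value, given its predecessors.

A non-branching observer sees independent paths from the root. Each call on such a path contributes at most $4\epsilon^2$ to the divergence of the transcript law under $\theta_1$ from that under $\theta_0$. Other calls contribute zero. The total is at most $4N\epsilon^2=1/16$. Pinsker's inequality and Lemma 2 give $\mathrm{MSE}^{\rm re}_n\ge\tau^2M^2/(2^{13}N)$, which has the stated order. □

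### A.8 Proof of Proposition 2

*Upper bound.* The function $P^tf$ is $\kappa^t$-Lipschitz, so the bias of $S_T$ is at most $2\rho\tau\kappa^T$. The Doob martingale increments of $S_T$ have the form $\psi_t(X_t)-P\psi_t(X_{t-1})$. Here $\psi_t$ is a signed sum of the functions $P^jf$, $0\le j<2T-t$, and is therefore $\tau$-Lipschitz. Thus $\mathrm{var}(S_T)\le2T\tau^2\sigma^2$.

Take $T=\lceil\log n/(2\log(1/\kappa))\rceil$ and average $\lfloor n/(2T)\rfloor$ copies. The MSE is at most

$$(1+o(1))\frac{4T^2\tau^2\sigma^2}n+\frac{4\rho^2\tau^2}n,$$

which gives the claimed constant.

*Lower bound.* Fix $\beta\in(0,\kappa)$, $b>0$ and $0<a<\rho-\sigma/\sqrt{1-\kappa^2}$. Put

$$\theta_n=\frac{b\sigma}{\sqrt n},\qquad\delta=\frac{2\theta_n}{a(\kappa-\beta)},\qquad\psi(u)=2\min(u/\delta,1)-1.$$

On $[0,1]\times\mathbb R$ with metric $a|u-u'|+|v-v'|$, let $f(u,v)=v$ and $x_0=(1,0)$. For $|\theta|\le\theta_n$, consider the transition

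$$(u,v)\mapsto\big(\beta u,\ \kappa v+\theta\psi(u)+\sigma Z\big),\qquad Z\sim N(0,1).$$

Using the same $Z$ at two states contracts their distance by $\kappa$, because $a\beta+2\theta_n/\delta=a\kappa$. Also $\mathrm V_P\le\sigma^2$. Under $\pi$, we have $u=0$ and $v\sim N(-\tau\theta,\sigma^2/(1-\kappa^2))$. For large $n$, therefore,

$$W(\delta_{x_0},\pi)\le a+\tau\theta_n+\sigma/\sqrt{1-\kappa^2}\le\rho.$$

The centered means $d_t=P^tf(x_0)-\pi f$ satisfy $d_0=\tau\theta$ and $d_{t+1}=\kappa d_t+\theta(1+\psi(\beta^t))$. Summing gives $\bar h(x_0)=\theta H_n$, where

$$H_n=\tau\Big(\tau+\sum_{t\ge0}\big(1+\psi(\beta^t)\big)\Big)\ge\frac{2\tau\log(1/\delta)}{\log(1/\beta)}=(1+o(1))\frac{\tau\log n}{\log(1/\beta)}.$$

Any call can be simulated from one fresh observation $G\sim N(\theta,\sigma^2)$, since $\psi(u)G+\sigma\sqrt{1-\psi(u)^2}\,Z$ has law $N(\theta\psi(u),\sigma^2)$. So $\hat h/H_n$ is a randomized estimator of a normal mean from $n$ observations. By the van Trees inequality with a cosine-squared prior [Gill and Levit, 1995], every such estimator has maximum MSE over $|\theta|\le\theta_n$ at least $(n/\sigma^2+10/\theta_n^2)^{-1}$. Consequently,

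$$\liminf_{n\to\infty}\frac n{\log^2n}\,\mathrm{MSE}^W_n\ge\frac{\tau^2\sigma^2}{(1+10/b^2)\log^2(1/\beta)}.$$

Let $b\to\infty$ and $\beta\uparrow\kappa$. □
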